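# A Short Proof of the Complexity Classification for Query Abduction in *DL-Lite*

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing query answer can be explained by a set of facts whose addition to the data would produce it. Calvanese, Ortiz, Šimkus, and Stefanoni (2013) classified the combined complexity of four reasoning tasks for such explanations over *DL-Lite*$_\mathcal{A}$ ontologies, under the unique name assumption. We give a short proof of their classification from the standard facts on consistency and query answering in this logic. Hardness for NP, coNP, DP, $\mathrm{P}^{\mathrm{NP}}_{\parallel}$, and $\Sigma_2^{\mathrm P}$ follows from one construction, in which the minimal explanations are the minimal output vectors of a Boolean circuit. Separately, we settle the case they left open: relevance for subset-minimal explanations is $\Sigma_2^{\mathrm P}$-complete for conjunctive queries even when all predicates are abducible. This last lower bound uses a non-empty TBox of positive inclusions.

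## 1. Introduction

When data is queried through an ontology, the answers depend both on the stored facts and on their logical consequences. A user may therefore find it hard to see why an expected tuple is absent. One form of help is an *explanation*: a set of facts that can be added consistently and that makes the tuple an answer.

Calvanese et al. (2013) studied this notion for *DL-Lite*$_\mathcal{A}$. They considered the existence and the recognition of explanations, and the necessity and the relevance of an assertion. Each task comes with three preference orders, and with or without a restriction on the predicates that explanations may use. Their main result is the classification for unions of conjunctive queries shown in Table 5.1. Its longest proofs are lower bounds, obtained by separate constructions from graph homomorphism, the parity of a minimum vertex cover, a quantified colouring problem, and a pair of Hamiltonian path problems.

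The aim of this paper is to show that one construction suffices. We put the truth table of NAND in the data and a circuit in the query, so that each output with value 1 costs one additional assertion. A lower bound then amounts to a choice of outputs, and it is verified in a few lines. The specialised completeness theorems of Wagner (1987) and Stewart (1991), on which the original proof relies, are no longer needed. Our upper bounds follow the ideas of the original, condensed into two short lemmas.

Sections 2 and 3 fix the setting and prove these lemmas. Section 4 treats instance queries. Section 5 proves the classification for unions of conjunctive queries, including the syntactic restrictions under which its lower bounds were originally stated. Section 6, on which nothing else depends, supplies the one lower bound missing from the table.

## 2. Preliminaries

In this section, we recall the logic and state the results that we use without proof.

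### 2.1 Ontologies and Queries

A *role* $R$ is an atomic role $P$ or its inverse $P^-$. A *concept* $C$ is an atomic concept or an expression $\exists R$, denoting the domain of $R$. Atomic concepts and atomic roles are called *predicates*. A *DL-Lite*$_\mathcal{A}$ *TBox* $\mathcal T$ is a finite set of positive inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$, disjointness axioms $C_1\sqsubseteq\neg C_2$ and $R_1\sqsubseteq\neg R_2$, and functionality axioms $(\mathsf{funct}\ R)$. Neither a functional role nor its inverse may be the right-hand side of a positive role inclusion.

An *ABox* $\mathcal A$ is a finite set of *assertions* $A(c)$ and $P(c,d)$ about individuals, and $\langle\mathcal T,\mathcal A\rangle$ is an *ontology*. We use the usual first-order semantics, with the unique name assumption (UNA) unless we say otherwise. Adding isolated elements to a model yields a model. We also read an ABox as the interpretation in which exactly its assertions hold.

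A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms, and a UCQ is a disjunction of CQs. We always ask about one given answer tuple, so we substitute it for the answer variables. Queries are thus sentences $Q$, possibly containing individuals, and an *instance query* becomes a single atom $A(c)$. A *match* of a CQ in an interpretation is an assignment to its variables that makes all its atoms true. Throughout, $m$ is the largest number of atoms in a CQ of $Q$.

### 2.2 Reasoning in *DL-Lite*$_\mathcal{A}$

**Proposition 2.1** (Calvanese et al., 2007, 2009). *For every TBox $\mathcal T$ and UCQ $Q$ there is a UCQ $Q'$, with at most $m$ atoms in each CQ, such that for every ABox $\mathcal A$ consistent with $\mathcal T$ we have $\langle\mathcal T,\mathcal A\rangle\models Q$ iff $Q'$ is true in $\mathcal A$. Deciding $\langle\mathcal T,\mathcal A\rangle\models Q$ is in* NP.

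**Proposition 2.2** (Artale et al., 2009). *Consistency of ontologies is* NL*-complete with the UNA and* PTime*-complete without it.*

The negation of an assertion $\varphi(\vec d)$ can be imposed by adding $\bar\varphi(\vec d)$ and $\bar\varphi\sqsubseteq\neg\varphi$ for a fresh predicate $\bar\varphi$. Hence entailment of an assertion is in coNL = NL.

### 2.3 Complexity Theory

We measure combined complexity, and all reductions run in logarithmic space. DP consists of the intersections of an NP language with a coNP language. $\mathrm{P}^{\mathrm{NP}}_{\parallel}$ is polynomial time with one round of parallel queries to an NP oracle.

The *nodes* of a circuit are its inputs and its gates, and all gates are binary NAND gates. We reduce from the following problems on single-output circuits, where the $V_i$ have pairwise disjoint inputs.

| Class | Question |
|---|---|
| NP | Is $V$ satisfiable? |
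| DP | Is $V_1$ satisfiable and $V_2$ unsatisfiable? |
| $\mathrm{P}^{\mathrm{NP}}_{\parallel}$ | Is $D(\sigma_1,\dots,\sigma_r)=1$, where the bit $\sigma_i$ is 1 iff $V_i$ is satisfiable? |
| $\Sigma_2^{\mathrm P}$ | Is there $s\in\{0,1\}^n$ such that $V(s,t)=0$ for all $t$? |

The third problem restates the definition of its class. Given an oracle machine and its input, let $V_i$ check a certificate for the $i$-th query, and let $D$ compute the machine's verdict from the answers. The other three are textbook complete problems (Papadimitriou, 1994).

## 3. Explaining Missing Answers

We now recall the problems introduced by Calvanese et al. (2013) and prepare the upper bounds.

**Definition 3.1.** A *query abduction problem* (QAP) is a tuple $\mathcal P=\langle\mathcal T,\mathcal A,Q,\Sigma\rangle$, where the *signature* $\Sigma$ is a finite non-empty set of predicates. An *explanation* is an ABox $\mathcal E$ over $\Sigma$ such that $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ is consistent and entails $Q$. It may use new individuals. The signature is *unrestricted* if it contains all predicates of $\mathcal T$, $\mathcal A$, and $Q$, and *restricted* otherwise.

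A *$\subseteq$-explanation* is an explanation that is minimal under inclusion, and a *$\le$-explanation* is one of minimum cardinality. We write $\preceq$ for either order and omit it when no minimality is required.

**Definition 3.2.** For a QAP $\mathcal P$, an assertion $\alpha$ over $\Sigma$, and an ABox $\mathcal E$:

- $\preceq$-EXIST asks whether $\mathcal P$ has a $\preceq$-explanation;
- $\preceq$-NEC asks whether $\alpha$ is *necessary*, that is, belongs to every $\preceq$-explanation;
- $\preceq$-REL asks whether $\alpha$ is *relevant*, that is, belongs to some $\preceq$-explanation;
- $\preceq$-REC asks whether $\mathcal E$ is a $\preceq$-explanation.

### 3.1 Reductions between the Tasks

**Proposition 3.1.** *The three variants of* EXIST *coincide, and so do* NEC *and* $\subseteq$-NEC. *Moreover,* REL *reduces to* EXIST, *and* EXIST *reduces both to* REL *and to the complement of* NEC. *These reductions preserve the TBox, the query, and the kind of signature.*

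*Proof.* Explanations are finite, so each contains a $\subseteq$-explanation, and a $\le$-explanation exists if any explanation does. This gives the first claim. An assertion $\alpha$ is relevant iff an explanation exists after $\alpha$ has been added to $\mathcal A$. Finally, add a fresh concept $F$ to $\Sigma$. Inserting or deleting $F$-assertions does not affect whether an ABox is an explanation. So $\mathcal P$ has an explanation iff $F(c)$ is relevant, and iff $F(c)$ is not necessary. ∎

### 3.2 Small and Canonical Explanations

Call an ABox *small* if it has at most $m$ assertions.

**Lemma 3.2.** *Every explanation contains a small explanation. In particular, all $\subseteq$- and $\le$-explanations are small.*

*Proof.* If $\mathcal E$ is an explanation, some CQ of the query $Q'$ from Proposition 2.1 has a match in $\mathcal A\cup\mathcal E$. Keep only the at most $m$ assertions of $\mathcal E$ that this match uses. Consistency and the truth of $Q'$ are preserved. ∎

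By Propositions 2.1 and 2.2, REC is in NP. Hence an NP machine can guess a small ABox and verify that it is an explanation. For unrestricted signatures, explanations can also be read off models.

**Lemma 3.3.** *Let $\Sigma$ be unrestricted. Then $\mathcal P$ has an explanation iff some model of $\langle\mathcal T,\mathcal A\rangle$ satisfies $Q$. If such a model falsifies an assertion $\alpha$, then some explanation omits $\alpha$.*

*Proof.* If $\mathcal E$ is an explanation, take any model of $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$. Conversely, let $\pi$ be a match of a CQ of $Q$ in a model $\mathcal I$. By reinterpreting individuals that occur neither in $\mathcal P$ nor in $\alpha$, we may assume that every value of $\pi$ has a name. Replace each variable $x$ of the CQ by the name of $\pi(x)$. The resulting ABox is over $\Sigma$, entails $Q$, and is true in $\mathcal I$. It is therefore an explanation, and it contains no assertion that is false in $\mathcal I$. ∎

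## 4. Complexity for Instance Queries

For instance queries we have $m=1$, so all tasks can be treated together.

**Theorem 4.1.** *For DL-Lite$_\mathcal{A}$ and instance queries, all four tasks are* NL*-complete, with either preference order or none, and under both kinds of signature.*

*Proof.* (MEMBERSHIP) REC is in NL by Section 2.2, and REL reduces to EXIST. By Lemma 3.2, every other task can be decided using REC and an inspection of the small explanations. Up to renaming, the candidates are $\emptyset$ and the single assertions over $\Sigma$ about the input individuals and two fresh ones. These can be enumerated in logarithmic space. Logarithmic space with an NL oracle equals NL, since NL = coNL.

(HARDNESS) Given $\langle\mathcal T,\mathcal A\rangle$, let $Q=F(c)$ for a fresh concept $F$, and let $\Sigma$ be any signature containing $F$. If the ontology is inconsistent, there is no explanation. Otherwise, $\{F(c)\}$ is an explanation and $\emptyset$ is not. Thus consistency is equivalent to each of the following, for either order or none: an explanation exists; $F(c)$ is relevant; $\{F(c)\}$ is a $\preceq$-explanation; and $F(d)$, for $d\ne c$, is not necessary. ∎

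## 5. Complexity for Unions of Conjunctive Queries

In this section, we prove the classification in Table 5.1. We call a QAP *plain* if its TBox is empty and its query is a single CQ.

| $\preceq$ | $\preceq$-EXIST | $\preceq$-NEC | $\preceq$-REL | $\preceq$-REC |
|---|---|---|---|---|
| none | PTime / NP | PTime / coNP | PTime / NP | NP |
| $\le$ | PTime / NP | $\mathrm{P}^{\mathrm{NP}}_{\parallel}$ | $\mathrm{P}^{\mathrm{NP}}_{\parallel}$ | DP |
| $\subseteq$ | PTime / NP | PTime / coNP | in $\Sigma_2^{\mathrm P}$ / $\Sigma_2^{\mathrm P}$ | DP |

Table 5.1: The classification of Calvanese et al. (2013) for *DL-Lite*$_\mathcal{A}$ and UCQs. Split entries read "unrestricted / restricted", and the others hold for both kinds of signature. Each entry is a completeness result, apart from "in $\Sigma_2^{\mathrm P}$", which Theorem 6.1 shows to be tight.

### 5.1 Encoding Circuits

Let $C$ be a circuit with output nodes $o_1,\dots,o_k$. The ABox $\mathcal A_C$ has the individuals $0$ and $1$, and an individual $r_{bc}$ for each row of the truth table of NAND. It consists of $M_1(0),\dots,M_k(0)$ and $k+1$ copies of that table:

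$$L_j(r_{bc},b),\quad R_j(r_{bc},c),\quad O_j(r_{bc},1-bc)\qquad(b,c\in\{0,1\},\ 0\le j\le k).$$

The CQ $Q_C$ has a variable $x_v$ for each node $v$ and a variable $y_g$ for each gate $g$. Its atoms are $M_1(x_{o_1}),\dots,M_k(x_{o_k})$ and, for each gate $g=\mathrm{NAND}(u,v)$,

$$L_j(y_g,x_u),\quad R_j(y_g,x_v),\quad O_j(y_g,x_g)\qquad(0\le j\le k).$$

For an assignment $w$ to the inputs, we record the output vector as the ABox

$$\mathcal E_w=\{M_i(1)\mid o_i\text{ has value 1 under }w\}.$$

**Lemma 5.1.** *Let $\mathcal E$ be an ABox with at most $k$ role assertions. Then $Q_C$ has a match in $\mathcal A_C\cup\mathcal E$ iff $\mathcal E_w\subseteq\mathcal E$ for some $w$.*

*Proof.* ($\Leftarrow$) Send each $x_v$ to the value of $v$ under $w$, and each $y_g$ to the row that $g$ uses.

($\Rightarrow$) Let $\pi$ be a match. For some $j$, none of $L_j,R_j,O_j$ occurs in $\mathcal E$. So for each gate $g=\mathrm{NAND}(u,v)$, the match sends $(x_u,x_v,x_g)$ to a triple $(b,c,1-bc)$. Let $w$ give the value 1 to exactly those inputs $v$ with $\pi(x_v)=1$. By induction, any node $v$ has value 1 iff $\pi(x_v)=1$. If $o_i$ has value 1, the match therefore uses $M_i(1)$. This assertion is not in $\mathcal A_C$, so it is in $\mathcal E$. ∎

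Let $\mathcal P_C=\langle\emptyset,\mathcal A_C,Q_C,\Sigma\rangle$. This QAP is plain. Unless stated otherwise, $\Sigma$ is $\{M_1,\dots,M_k\}$ in the restricted case and consists of all predicates of $\mathcal A_C$ in the unrestricted case.

**Corollary 5.2.** *In the restricted case, the $\preceq$-explanations for $\mathcal P_C$ are exactly the $\preceq$-minimal sets among the $\mathcal E_w$. In the unrestricted case, the same holds for the $\preceq$-explanations of size at most $k$, and these include all $\le$-explanations.*

*Proof.* By Lemma 5.1, each $\mathcal E_w$ is an explanation of size at most $k$, and every explanation that has no role assertions or has size at most $k$ contains some $\mathcal E_w$. ∎

### 5.2 Deciding Existence

**Theorem 5.3.** *For DL-Lite$_\mathcal{A}$ and UCQs, the three variants of* EXIST *are* PTime*-complete under unrestricted signatures and* NP*-complete under restricted ones.* NP*-hardness holds in each of the following cases:*

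1. *the QAP is plain;*
2. *the ABox is empty, the TBox has only inclusions and disjointness axioms between atomic concepts, and the query is a conjunction of unary atoms in one variable.*

*Proof.* (MEMBERSHIP) For NP, guess and verify a small explanation.

For unrestricted signatures, by Lemma 3.3 we must test whether some CQ of $Q$ holds in some model. Keep the individuals of $\mathcal P$ apart by adding $N_c(c)$ and $N_c\sqsubseteq\neg N_d$ for all $c\ne d$, with fresh concepts $N_c$. For each CQ in turn, add its atoms to the ABox, reading its variables as fresh individuals, and test consistency without the UNA. This takes polynomial time by Proposition 2.2.

(HARDNESS) Given $\langle\mathcal T,\mathcal B\rangle$, turn $\mathcal B$ into a CQ $Q$ by reading its individuals as variables. The ontology is consistent without the UNA iff some model of $\mathcal T$ satisfies $Q$. By Lemma 3.3, this is an unrestricted instance of EXIST with an empty ABox, which gives PTime-hardness.

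For case 1, let $C$ have the single output $\neg V$, and let $\Sigma$ consist of one fresh concept. By Lemma 5.1, an explanation exists iff some $\mathcal E_w$ is empty, that is, iff $V$ is satisfiable.

For case 2, take a CNF formula, with a concept $A_\ell$ for each literal $\ell$ and a concept $B_K$ for each clause $K$. Use the axioms $A_p\sqsubseteq\neg A_{\neg p}$ for each variable $p$ and $A_\ell\sqsubseteq B_K$ for $\ell\in K$, the query $\exists x\bigwedge_K B_K(x)$, and the signature of all $A_\ell$. An ABox over this signature is an explanation iff it gives no individual two complementary literals and gives some individual a literal of every clause. Such an ABox exists iff the formula is satisfiable. ∎

### 5.3 Deciding Necessity

**Theorem 5.4.** *For DL-Lite$_\mathcal{A}$ and UCQs,* NEC *and* $\subseteq$-NEC *are* PTime*-complete under unrestricted signatures and* coNP*-complete under restricted ones.*

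*Proof.* (MEMBERSHIP) An assertion $\alpha$ is not necessary iff some small explanation omits it. This gives the coNP bound.

Now let $\Sigma$ be unrestricted. If $\alpha\in\mathcal A$, then $\alpha$ is necessary iff there is no explanation. If $\alpha\notin\mathcal A$, we claim that some explanation omits $\alpha$ iff

- (i) some model of $\langle\mathcal T,\mathcal A\rangle$ satisfies $Q$ and falsifies $\alpha$, or
- (ii) $\langle\mathcal T,\{\beta\}\rangle\models\alpha$ for some relevant assertion $\beta\ne\alpha$.

If (i) holds, apply Lemma 3.3. If (ii) holds, delete $\alpha$ from an explanation containing $\beta$. Conversely, suppose that an explanation $\mathcal E$ omits $\alpha$ and that (i) fails. Then $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle\models\alpha$. By Proposition 2.1 with $m=1$, a single $\beta\in\mathcal A\cup\mathcal E$ entails $\alpha$ under $\mathcal T$. Since $\beta\ne\alpha$ and $\mathcal E\cup\{\beta\}$ is an explanation, (ii) holds.

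After imposing $\neg\alpha$ as in Section 2.2, condition (i) is the test solved in Theorem 5.3. In (ii) there are polynomially many $\beta$, up to the renaming of fresh individuals. Each is checked in polynomial time by Section 2.2, Proposition 3.1, and Theorem 5.3.

(HARDNESS) Combine Proposition 3.1 with Theorem 5.3. ∎

For explanations of minimum cardinality, one argument covers both necessity and relevance.

**Theorem 5.5.** *For DL-Lite$_\mathcal{A}$, UCQs, and both kinds of signature,* $\le$-NEC *and* $\le$-REL *are $\mathrm{P}^{\mathrm{NP}}_{\parallel}$-complete. Hardness holds for plain QAPs.*

*Proof.* (MEMBERSHIP) For all $0\le i\le m$, ask in parallel whether some explanation of size $i$ contains $\alpha$, and whether some explanation of size $i$ omits it. If all answers are negative, there is no explanation. Otherwise, the two answers for the least $i$ with a positive answer decide both tasks.

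(HARDNESS) Given $D,V_1,\dots,V_r$, let $C$ have the outputs

$$D(V_1,\dots,V_r),\quad\neg D(V_1,\dots,V_r),\quad\neg V_1,\ \dots,\ \neg V_r.$$

Then $|\mathcal E_w|=1+|\{i\mid V_i(w)=0\}|$. As the $V_i$ have disjoint inputs, this number is least exactly when $V_i(w)=\sigma_i$ for all $i$. By Corollary 5.2, $\mathcal P_C$ has a unique $\le$-explanation, and it contains $M_1(1)$ iff $D(\sigma_1,\dots,\sigma_r)=1$. ∎

### 5.4 Deciding Relevance

**Theorem 5.6.** *For DL-Lite$_\mathcal{A}$ and UCQs,* REL *is* PTime*-complete under unrestricted signatures and* NP*-complete under restricted ones. The task* $\subseteq$-REL *is in $\Sigma_2^{\mathrm P}$ for both kinds, and it is $\Sigma_2^{\mathrm P}$-hard for plain QAPs with restricted signatures.*

*Proof.* The claims on REL follow from Proposition 3.1 and Theorem 5.3. We turn to $\subseteq$-REL.

(MEMBERSHIP) Guess and verify a small explanation containing $\alpha$. Then check with an NP oracle that no proper subset is an explanation.

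(HARDNESS) Given $V(s,t)$, let $C$ have the outputs

$$\neg V(s,t),\quad s_1,\ \neg s_1,\ \dots,\ s_n,\ \neg s_n.$$

Sets $\mathcal E_{(s,t)}$ with different $s$ are incomparable, and those with the same $s$ differ at most in $M_1(1)$. So $M_1(1)$ belongs to a $\subseteq$-minimal one iff, for some $s$, it belongs to $\mathcal E_{(s,t)}$ for every $t$. The latter says that $V(s,t)=0$ for every $t$. Corollary 5.2 completes the proof. ∎

### 5.5 Deciding Recognition

**Theorem 5.7.** *For DL-Lite$_\mathcal{A}$, UCQs, and both kinds of signature,* REC *is* NP*-complete, and* $\subseteq$-REC *and* $\le$-REC *are* DP*-complete. Hardness holds for plain QAPs.*

*Proof.* (MEMBERSHIP) We saw in Section 3.2 that REC is in NP. By Lemma 3.2, an explanation is $\preceq$-minimal iff no small explanation is strictly below it, which is a coNP condition.

(HARDNESS) If $C$ has the single output $\neg V$, then by Lemma 5.1, $\emptyset$ is an explanation iff $V$ is satisfiable. If $C$ has the outputs $\neg V_1,\neg V_2$, then $\{M_i(1)\mid V_i\text{ is unsatisfiable}\}$ is one of the sets $\mathcal E_w$ and is contained in all of them. By Corollary 5.2, $\{M_2(1)\}$ is a $\preceq$-explanation iff $V_1$ is satisfiable and $V_2$ is not. ∎

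This completes the proof of the classification.

## 6. Discussion

In this section, we first supply the lower bound missing from Table 5.1 and then note the limits of our results.

### 6.1 Relevance under Unrestricted Signatures

Corollary 5.2 says nothing about large $\subseteq$-explanations, which may bring their own truth table. However, an explanation cannot add facts about the unnamed elements whose existence a TBox implies. We use such elements to force the choice of an assignment.

**Theorem 6.1.** *For DL-Lite$_\mathcal{A}$, UCQs, and unrestricted signatures,* $\subseteq$-REL *is $\Sigma_2^{\mathrm P}$-complete. Hardness holds for a single CQ and a TBox of positive inclusions.*

*Proof.* Membership is part of Theorem 5.6. For hardness, take a circuit $V(s,t)$ with output gate $o$, whose $s$-inputs are the nodes $1,\dots,n$. We may assume that every node has a path to $o$: conjoin the tautologies $s_i\vee\neg s_i$ and delete unused nodes.

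*The query.* The CQ $Q$ contains the gate atoms of Section 5.1 for one copy $L,R,O$ of the roles, and the atom $\mathit{True}(x_o)$. For each $1\le i\le n$ and $b\in\{0,1\}$, it also contains the *arm*

$$U_b(x_i,z_{ib}),\quad W(z_{ib},e_{ib}),\quad M_{ib}(e_{ib}).$$

We call the variables other than the $e_{ib}$ *inner*. They are connected to one another through atoms on inner variables.

*The ABox.* Let $\mathcal S$ consist of $W(h,a)$ and, for all $i$ and $b$,

$$U_b(b,h),\quad U_b(1-b,d_b),\quad W(d_b,1-b),\quad M_{ib}(1-b).$$

When $x_i$ is sent to $1-b$, the arm $(i,b)$ can be matched in $\mathcal S$ through $d_b$. When $x_i$ is sent to $b$, it must pass through $h$ to $a$, where it needs the additional assertion $M_{ib}(a)$.

Let $\mathcal A$ consist of $\mathcal S$, one copy of the NAND table, and $\mathit{True}(1)$. Put $\mathcal H_s=\{M_{i,s_i}(a)\mid 1\le i\le n\}$. In $\mathcal A\cup\mathcal H_s$, the arms can be matched exactly when each $x_i$ is sent to $s_i$, and the gate atoms evaluate the circuit. Hence

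$$Q\text{ has a match in }\mathcal A\cup\mathcal H_s\quad\text{iff}\quad V(s,t)=1\text{ for some }t.\tag{1}$$

*The TBox.* Copy $\mathcal S$, replacing every individual $p\ne a$ by a new element $p^*$. Add $L(h^*,b^*)$, $R(h^*,b^*)$, $O(h^*,b^*)$, and $\mathit{True}(b^*)$ for $b\in\{0,1\}$, and call the result $\mathcal B$. Then

$$Q\text{ has a match in }\mathcal B\cup\mathcal H_s\quad\text{for every }s.\tag{2}$$

Indeed, send $x_i$ to $s_i^*$ for $1\le i\le n$, all other $x_v$ to $0^*$, and all $y_g$ to $h^*$, and match the arms as before.

The graph underlying $\mathcal B$ is a tree. Its root $a$ has the child $h^*$, whose children $0^*$ and $1^*$ have the children $d_1^*$ and $d_0^*$, respectively. We let the assertion $\alpha=F(a)$, with $F$ fresh, generate this tree. Put $K_a=F$, and for each other node $p$ put $K_p=\exists G_p^-$ with a fresh role $G_p$. For each node $p$ with parent $u$, the TBox $\mathcal T$ contains

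- $K_u\sqsubseteq\exists G_p$;
- $G_p\sqsubseteq P$ for each $P(u,p)\in\mathcal B$, and $G_p\sqsubseteq P^-$ for each $P(p,u)\in\mathcal B$;
- $K_p\sqsubseteq N$ for each $N(p)\in\mathcal B$.

Every model of $\langle\mathcal T,\{\alpha\}\rangle$ contains a homomorphic image of $\mathcal B$ that fixes $a$. Moreover, adding $\alpha$ and the edges $G_p(u,p)$ to $\mathcal B$ gives a model $\mathcal B^+$ of $\mathcal T$.

Let $\Sigma$ contain all predicates used. Since $\mathcal T$ has only positive inclusions, every ABox is consistent with it. We show that $\alpha$ belongs to a $\subseteq$-explanation iff there is an $s$ with $V(s,t)=0$ for all $t$.

($\Leftarrow$) Take such an $s$. By (2), $\mathcal H_s\cup\{\alpha\}$ is an explanation. The ABox $\mathcal A\cup\mathcal H_s$ mentions neither $F$ nor any $G_p$, so it is itself a model of $\mathcal T$, and by (1) it falsifies $Q$. Thus every $\subseteq$-explanation contained in $\mathcal H_s\cup\{\alpha\}$ contains $\alpha$.

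($\Rightarrow$) Let $\mathcal E$ be a $\subseteq$-explanation containing $\alpha$. By minimality, some model $\mathcal I$ of $\langle\mathcal T,\mathcal A\cup(\mathcal E\setminus\{\alpha\})\rangle$ falsifies $Q$. Attach $\mathcal B^+$ to $\mathcal I$ at $a$, taking the starred elements to be new. Positive inclusions are preserved under unions, so the result is a model of $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$. Hence it admits a match $\pi$ of $Q$.

As $\pi$ is not a match in $\mathcal I$, it sends some variable to a starred element. Every atom containing such a variable is sent into $\mathcal B$. The only fact of $\mathcal B$ with an unstarred argument is $W(h^*,a)$, and the second argument of a $W$-atom is never inner. So whenever a variable has a starred image, so do all its inner neighbours. By connectedness, all inner variables have starred images.

The $U_0$-atoms now give $\pi(x_i)=s_i^*$ for some bits $s_1,\dots,s_n$. The arm $(i,s_i)$ must pass through $h^*$ to $a$. Since $M_{i,s_i}(a)\notin\mathcal B$, this assertion holds in $\mathcal I$. Thus $\mathcal I$ satisfies $\mathcal A\cup\mathcal H_s$ but not $Q$, and (1) yields $V(s,t)=0$ for all $t$. ∎

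### 6.2 Other TBoxes and Logics

Theorem 6.1 uses existential restrictions and role inclusions, and we do not prove it for an empty TBox. When the TBox and the ABox are both empty, the task for CQs is the *critical tuple problem* of Miklau and Suciu (2007) over unary and binary predicates. Kostylev and Suciu (2018) report the exact complexity of that problem as open.

Our theorems concern *DL-Lite*$_\mathcal{A}$. Calvanese et al. (2013) also state, for description logics in general, that unrestricted EXIST has the complexity of consistency without the UNA. The two translations in the proof of Theorem 5.3 work for any logic that has concept disjointness and whose TBoxes mention no individuals and are preserved under disjoint unions. We make no claim for other logics.

## 7. Related Work

The closest work is that of Calvanese et al. (2013), and we know of no later proof of their whole classification. The statements in Sections 4 and 5 are theirs. So are the ideas behind Section 3, the NL bounds, the passage to consistency without the UNA, the case distinction in Theorem 5.4, and the oracle algorithms. The use of several copies of a role to make its assertions expensive comes from their vertex cover reduction. They obtain case 2 of Theorem 5.3 from a query emptiness result of Baader et al. (2010); we spell out a reduction only to be self-contained. Our contributions are the derivation of the lower bounds for plain QAPs from Lemma 5.1, and Theorem 6.1.

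The devices that we combine are familiar. Storing truth tables in a database is a folklore way to prove the NP-hardness of CQ evaluation, a result of Chandra and Merlin (1977). Pairs of complementary literals are a standard means of making assignments incomparable in propositional abduction (cf. Eiter & Gottlob, 1995). Forcing correct oracle answers by optimisation goes back to Krentel (1988), and Creignou, Pichler, and Woltran (2018) treat the propositional counterpart of $\le$-REL. Encoding Boolean choices by the ways in which a query folds into an unnamed tree is known from lower bounds on query rewriting (Kikot et al., 2014).

Several later papers study neighbouring problems. Ceylan et al. (2020), Vaicenavičius (2020), and Bienvenu, Figueira, and Lafourcade (2026) consider minimal subsets of a *given* database that entail a query. Relevance in that setting is also $\Sigma_2^{\mathrm P}$-complete for CQs. The candidate facts are fixed in advance there, so the difficulty addressed in Section 6.1 does not arise. Comer and Tannen (2026) study missing answers without an ontology and show that computing the size of a smallest repair is $\mathrm{OptP}[\log n]$-complete for UCQs with negated atoms.

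## 8. Conclusions

We have reproved the complexity classification for query abduction in *DL-Lite*$_\mathcal{A}$ from three short lemmas: explanations can be made small, unrestricted explanations can be read off models, and the output vectors of a circuit can be turned into explanations. With a TBox of positive inclusions, an extension of the circuit encoding also makes the last entry of the classification tight. We leave open whether that entry is $\Sigma_2^{\mathrm P}$-hard for an empty TBox.

## References

Artale, A., Calvanese, D., Kontchakov, R., & Zakharyaschev, M. (2009). The *DL-Lite* family and relations. *J. of Artificial Intelligence Research, 36*, 1–69.

Baader, F., Bienvenu, M., Lutz, C., & Wolter, F. (2010). Query and predicate emptiness in description logics. In *Proc. of KR 2010*.

Bienvenu, M., Figueira, D., & Lafourcade, P. (2026). How hard is it to decide if a fact is relevant to a query? In *Proc. of KR 2026*. arXiv:2604.22422.

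Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., Poggi, A., Rodriguez-Muro, M., & Rosati, R. (2009). Ontologies and databases: The *DL-Lite* approach. In *Reasoning Web 2009*, LNCS 5689, pp. 255–356.

Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., & Rosati, R. (2007). Tractable reasoning and efficient query answering in description logics: The *DL-Lite* family. *J. of Automated Reasoning, 39*(3), 385–429.

Calvanese, D., Ortiz, M., Šimkus, M., & Stefanoni, G. (2013). Reasoning about explanations for negative query answers in *DL-Lite*. *J. of Artificial Intelligence Research, 48*, 635–669. arXiv:1402.0575.

Ceylan, İ. İ., Lukasiewicz, T., Malizia, E., & Vaicenavičius, A. (2020). Explanations for ontology-mediated query answering in description logics. In *Proc. of ECAI 2020*.

Chandra, A. K., & Merlin, P. M. (1977). Optimal implementation of conjunctive queries in relational data bases. In *Proc. of STOC 1977*, pp. 77–90.

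Comer, J., & Tannen, V. (2026). The complexity of finding missing answer repairs. arXiv:2601.06764.

Creignou, N., Pichler, R., & Woltran, S. (2018). Do hard SAT-related reasoning tasks become easier in the Krom fragment? *Logical Methods in Computer Science, 14*(4). arXiv:1711.07786.

Eiter, T., & Gottlob, G. (1995). The complexity of logic-based abduction. *J. of the ACM, 42*(1), 3–42.

Kikot, S., Kontchakov, R., Podolskii, V., & Zakharyaschev, M. (2014). On the succinctness of query rewriting over OWL 2 QL ontologies with shallow chases. arXiv:1401.4420.

Kostylev, E. V., & Suciu, D. (2018). A note on the hardness of the critical tuple problem. arXiv:1804.00443.

Krentel, M. W. (1988). The complexity of optimization problems. *J. of Computer and System Sciences, 36*(3), 490–509.

Miklau, G., & Suciu, D. (2007). A formal analysis of information disclosure in data exchange. *J. of Computer and System Sciences, 73*(3), 507–534.

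Papadimitriou, C. H. (1994). *Computational Complexity*. Addison-Wesley.

Stewart, I. A. (1991). Complete problems involving Boolean labelled structures and projection transactions. *J. of Logic and Computation, 1*(6), 861–882.

Vaicenavičius, A. (2020). *Explanations for Ontology-Mediated Query Answers*. DPhil thesis, University of Oxford.

Wagner, K. W. (1987). More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science, 51*(1–2), 53–80.
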